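\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathsf{E}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\Ot}{\tilde O}
\newcommand{\Solve}{\ensuremath{\mathsf{Solve}}}
\newcommand{\HashCube}{\ensuremath{\mathsf{HashCube}}}
\newcommand{\Core}{\ensuremath{\mathsf{CubeCountCore}}}
\newcommand{\Count}{\ensuremath{\mathsf{CubeCount}}}
\newcommand{\score}{\operatorname{score}}
\newcommand{\home}{\operatorname{home}}

\title{On Cube-by-Cube Hashing for Approximate DNF-Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
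\maketitle

\begin{abstract}
A hashing-based DNF counter can process each cube without seeing the others, so
that summaries can be merged and cubes can be deleted. The price is one Gaussian
elimination per cube. Meel, Shrotri and Vardi removed the elimination by applying
row-echelon hash functions to the Karp--Luby space, but their counter must test
its samples against other cubes. We show that such tests are not needed for
almost-linear time. We give a counter for unweighted DNF formulas that handles a
cube of width $w$ in time $w^{1+o(1)}+\eps^{-2}$, up to logarithmic factors, using
only that cube and a shared random seed. It yields mergeable summaries and, with
more space, supports deletions. Its main idea is to let each cube choose a hash
function that is easy to solve on that cube, in such a way that cubes with a large
overlap tend to make the same choice. We also prove that elimination along a tree
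requires a choice of this kind. If XOR hash functions of branch-width at most $g$
count half of the cubes of width $w\le n/2$ correctly, from cells with at most
$2^g$ solutions, then there are at least $2^{\Omega(w/g^2)-O(\log w)}$ of them. For
$g\ge c\log n$, with $c$ a constant, $2^{O(w\log^2 n/g^2)}$ functions suffice.
\end{abstract}

\section{Introduction}\label{sec:intro}

Counting the solutions of a formula in disjunctive normal form (\#DNF) underlies
query evaluation in probabilistic databases and the estimation of network
reliability. Exact counting is \#P-complete, so one asks for an estimate that is
within a factor $1+\eps$ with probability $1-\delta$. For $m$ cubes over $n$
variables, the Monte Carlo algorithm of Karp, Luby and Madras~\cite{KLM} finds one
in time $O(mn\log(1/\delta)/\eps^2)$.

Hashing offers a second approach~\cite{CMV}: impose random XOR constraints, list
the solutions that survive, and scale up. This approach has a property that
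sampling lacks. Each cube finds its surviving solutions without looking at any
other cube, and a solution shared by two cubes survives in both or in neither. We
call such counters \emph{cube-by-cube}. Their summaries of different parts of a
formula can be merged, which is the basis of distributed DNF-counting~\cite{PVBM},
and a cube can be withdrawn by recomputing its list. Their drawback is that every
cube has to solve a linear system.

Meel, Shrotri and Vardi~\cite{MSV} identified this step, at $O(n^3)$ time per cube,
as the bottleneck. They introduced row-echelon hash functions, whose constraints
are already in solved form. Substituting a cube destroys that form, however. They
therefore hash pairs consisting of a cube and one of its solutions, and correct for
overlaps by testing each sample against random cubes. The resulting counter matches
the Monte Carlo bound up to logarithmic factors, but it is no longer cube-by-cube.
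This leaves a question open: \emph{How far can the cost of Gaussian elimination be
reduced if the cubes may not look at one another?}

We show that it can be reduced almost to the cost of reading the cube. Our counter
processes a cube of width $w$ in worst-case time
\[
  \Ot\bigl((w^{1+o(1)}+\eps^{-2})\log(2/\delta)\bigr),
\]
where $\Ot$ hides powers of $\log(mn/\eps)$. It uses a shared seed of
$\Ot(n^{1+o(1)}\log(2/\delta))$ bits, drawn independently of the formula. Its
mergeable summaries have $\Ot(\eps^{-2}\log(2/\delta))$ bits, and with a factor $n$
more space it supports deletions. To our knowledge, no published cube-by-cube
counter takes subquadratic time per cube. The terms in $w$ and $\eps^{-2}$ are also
added here, whereas they are multiplied in~\cite{KLM,MSV,MVC,BHS}.

Our counter does not use the same hash function for all cubes, and we prove that
this is necessary for elimination along a tree. The size of the dense systems in
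such an elimination is measured by branch-width. For cubes of small width relative
to $n$, 2-universality forces branch-width about $w$. For $w\le n/2$, any single
function that counts most cubes correctly from polynomially small cells needs
branch-width about $\sqrt w$. In general, branch-width $g$ requires about
$2^{w/g^2}$ different functions, and this is tight up to logarithmic factors in the
exponent.

A cube must therefore choose among $2^{w^{1-o(1)}}$ functions, and agree with all
the cubes that it overlaps substantially, without seeing them. We achieve this with
three techniques: (i) \emph{Tree XOR hash functions}, which are easy to solve on a
cube whose rough profile is known; (ii) \emph{Stable Rounding}, which selects the
same profile for a cube and all its neighbours with constant probability; and (iii)
\emph{Differential Cell-Counting}, which makes constant probability sufficient.

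Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:related} reviews
earlier work. Section~\ref{sec:body} presents the lower bounds and the counter,
Section~\ref{sec:analysis} states the guarantees, and Section~\ref{sec:conc} lists
open questions. All proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection*{DNF Formulas and Counting}
A \emph{cube} $C$ is a nonempty, consistent conjunction of literals over
$x_1,\dots,x_n$. We identify it with its set of solutions in $\{0,1\}^n$. We write
$S(C)\subseteq[n]$ for the indices of its variables and call $|S(C)|$ its
\emph{width}. A DNF formula $\phi$ is a disjunction of at most $m$ cubes, and
$R_\phi$ is its set of solutions. Logarithms are to base $2$, and linear algebra is
over $\mathbb F_2$.

A \emph{cube-by-cube counter} draws a seed knowing only $n,m,\eps,\delta$. It
computes the summary of a cube from the seed and that cube alone. It computes the
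summary of a union of two sets of cubes, which may overlap, from their two
summaries. Finally it estimates $|R_\phi|$ from the summary of $\phi$. The input is
always fixed independently of the seed.

\subsection*{Hash Functions}
An \emph{XOR hash function} is an affine map $h:\{0,1\}^n\to\{0,1\}^p$. Its
nonempty fibres are parallel affine subspaces, called \emph{cells}. A cell $Z$
gives the estimate $2^{n-\dim Z}|Z\cap R_\phi|$. In a \emph{2-universal} family,
any two distinct points collide with probability at most $2^{-p}$. Examples are the
row-echelon family of~\cite{MSV}, and the family of Toeplitz matrices with a
uniform offset, which is also pairwise independent.

We say that $h$ \emph{$t$-serves} a cube $C$ if some cell $Z$ satisfies
$2^{n-\dim Z}|Z\cap C|=|C|$ and $|Z\cap C|\le2^t$. The estimate for a single cube
is zero or a power of two. So the equality is necessary for any approximation
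factor below $2$.

\subsection*{Gaussian Elimination and Branch-Width}
A uniformly random matrix whose two dimensions differ by at least $\lambda$ has
full rank except with probability $2^{-\lambda}$. Given a basis, an affine space
can be listed with one vector addition per element by following a Gray code, as
in~\cite{MSV}.

For a cell $Z$ and $Y\subseteq[n]$, let $\rk(Y)$ be the dimension of the projection
of $Z$ to the coordinates $Y$. Let $\bar Y=[n]\setminus Y$ and
\[
  \kappa(Y)=\rk(Y)+\rk(\bar Y)-\dim Z .
\]
A \emph{decomposition} is a rooted binary tree whose leaves are the variables. Its
width is the largest $\kappa(Y)$, where $Y$ ranges over the sets of leaves below a
node. The \emph{branch-width} of $Z$, and of its hash function, is the least width
of a decomposition. However the cell is written as XOR constraints, even with
auxiliary variables, separating $Y$ from $\bar Y$ takes at least $\kappa(Y)$
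variables. This is the cut-set bound of coding theory~\cite{Forney}. Branch-width
thus bounds from below the size of the dense blocks in a nested
dissection~\cite{LRT} of the constraints.

\subsection*{Distinct Elements}
\begin{fact}\label{fact:f0}
Consider a stream of at most $L$ items from $\{0,1\}^u$. The number of distinct
items can be estimated within a factor $1\pm\eps'$, with probability $1-\delta'$,
using $\Pi/\eps'^2$ bits and time $\Pi$ per item, where
$\Pi=\mathrm{poly}(u,\log(L/(\eps'\delta')))$. This can be done
\begin{enumerate}
\item[(a)] for insertions, by a sketch that depends only on the set of items and
its random bits, and that can be merged in time $\Pi/\eps'^2$~\cite{BJKST};
\item[(b)] for insertions and deletions, counting the items of nonzero
multiplicity~\cite{KNW}.
\end{enumerate}
\end{fact}

\section{Related Work}\label{sec:related}

The logarithmic overhead in~\cite{MSV} was removed in~\cite{MSV2}. Burkhardt,
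Harris and Schmitt~\cite{BHS} obtain the Monte Carlo bound with the average width
in place of $n$. Bringmann et al.~\cite{BLNRW} prove that $\Omega(m/\eps^2)$ queries
are necessary for general sets given by size, sampling and membership oracles. The
streaming algorithm of Meel, Vinodchandran and Chakraborty~\cite{MVC} spends
$\Ot(n/\eps^2)$ time per cube. It tests the stored samples against each new cube,
so it gives no way to merge two summaries. Bhore, Bringmann, Chan and
Wang~\cite{BBCW} support deletions in the oracle model by storing all the sets.
Their small-space algorithm with deletions uses hashing and treats convex bodies of
constant dimension.

\subsection{Cube-by-Cube Hashing}
The counter of Chakraborty, Meel and Vardi~\cite{CMV} spends $O(n^3+n^2/\eps^2)$
time for each cube and each cell that it examines~\cite[Lemma~1]{MSV}. Pavan et
al.~\cite{PVBM} relate it to sketches for distinct elements and extend it to
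distributed and streaming inputs. They also solve linear systems for each cube.
Fast matrix multiplication lowers the cost of elimination to $n^{\omega+o(1)}$. For
Toeplitz or sparse~\cite{MA} matrices, Wiedemann's method~\cite{Wiedemann} lowers
it to about $n^2$.

\subsection{Structured Systems and Rounding}
Our hash functions combine nested dissection~\cite{LRT} with an idea from the
hierarchical erasure codes of Edmonds and Luby~\cite{EL}, in which a hierarchy of
blocks absorbs fluctuations in the numbers of equations. Retrieval data structures
use banded systems~\cite{DW}, and reduce fluctuations by storing some information
about the input~\cite{DHSW}. Our profiles play a similar role. The new difficulty
is that different cubes must arrive at the same profile on their own.

Stable Rounding produces a padded random partition in the sense that goes back to
Linial and Saks~\cite{LS}. High-dimensional partitions with small boundary were
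built by Kindler et al.~\cite{KORW} and by Alon and Klartag~\cite{AK} from random
shifts of one body, a method that uses exponentially many shifts. We select a
winner by adding random noise to scores, as in the clustering of Miller, Peng and
Xu~\cite{MPX}, and apply this recursively to obtain almost-linear time.

\section{Efficient Cube-by-Cube DNF Counter}\label{sec:body}

We first show why one hash function is not enough. We then describe the three
techniques and assemble them.

\subsection{Limits of a Fixed Hash Function}

A cell that serves a cube of width $w$ has dimension at least $w$. For 2-universal
families with small cells, the branch-width is almost equal to the dimension.

\begin{proposition}\label{prop:univ}
Let $h$ be drawn from a 2-universal XOR family with $n\ge2$ inputs and
$p\ge0.98n$ outputs. With probability at least $1-2^{-0.009n}$, every cell $Z$ of
$h$ has branch-width at least $\dim Z-4$.
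\end{proposition}

Giving up universality helps only down to about $\sqrt w$. The next theorem makes
no assumption about where the function comes from.

\begin{theorem}\label{thm:lower}
Let $1\le w\le n/2$, $g\ge1$ and $t\ge0$. An XOR hash function of branch-width at
most $g$ $t$-serves at most a fraction $9\sqrt w\cdot2^{-w/(300(g+t)^2)}$ of the
cubes of width $w$. Hence, if a set $\mathcal H$ of such functions together
$t$-serves half of these cubes, then
\[
  \log|\mathcal H|\ \ge\ \frac{w}{300(g+t)^2}-\log(18\sqrt w).
\]
\end{theorem}

If a counter serves each cube with probability $1/2$, then for some value of its
seed it serves half of them. If that value determines a single function, then
$g+t=\Omega(\sqrt{w/\log w})$. To reach $g+t=w^{o(1)}$, it must leave the cubes a
choice of $2^{w^{1-o(1)}}$ functions.

\subsection{Tree XOR Hash Functions}\label{sec:tree}

For the rest of the paper, set
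\[
  \ell=\lceil\log(1000\,mn/\eps)\rceil,\qquad M=2^\ell,\qquad \lambda=8\ell .
\]
Fix a \emph{base width} $w\in[n]$, which should be thought of as the least width in
the formula. A cube is \emph{relevant} if its width lies in $[w,w+\ell]$. Put
$k=w+2\lambda$, and let $\Delta\ge200\lambda$ be a parameter.

Take a complete binary tree of depth $H$. If $w<2048\lambda$ then $H=0$. Otherwise
$H$ is the largest integer with $w2^{-H}\ge1024\lambda$. The tree has at most $w$
nodes, and $H\le\ell$. Assign every variable independently to a uniform leaf. For a
node $v$, let $y_v(C)$ be the number of variables of $C$ assigned to leaves of the
subtree of $v$, and let
\[
  w_v=w\,2^{-\mathrm{depth}(v)},\qquad
  \sigma_v=\min\{\Delta,\ 4\sqrt{\lambda w_v}\}.
\]
A non-root node is \emph{heavy} if $4\sqrt{\lambda w_v}>\Delta$, and \emph{light}
otherwise. At a light node, $w_v$ predicts $y_v(C)$ to within $\sigma_v$. At a heavy
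node, the cube has to supply a prediction.

A \emph{profile} $a$ assigns an integer $a_v$ to each heavy node. We set $a_v=w_v$
at light nodes. A relevant cube $C$ \emph{fits} $a$ if
$|y_v(C)-a_v|\le\sigma_v-1$ for every non-root $v$. We use only profiles that some
relevant cube fits. Define
\[
  D_v=\lfloor a_v-8\sigma_v\rfloor,\quad e_v=\lceil10\sigma_v\rceil
  \quad(v\ne\text{root}),\qquad D_{\text{root}}=k,\quad e_{\text{root}}=0 .
\]
Let $d_v$ be $D_v$ minus the sum of $D_{v'}$ over the children $v'$ of $v$. Thus
$\sum_v d_v=k$.

We describe a cell by a parametrization. Split $\vect z\in\{0,1\}^k$ into blocks
$\vect z_v$ of $d_v$ bits. The \emph{state} of the root is
$\vect s_{\text{root}}=\vect z_{\text{root}}$. The other states and the variables
are given by
\[
  \vect s_v=[\,\vect B_v\,\vect s_{\mathrm{parent}(v)}\mid\vect z_v\,],\qquad
  x_i=\vect u_i\cdot\vect s_{\mathrm{leaf}(i)}\oplus c_i .
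\]
Here $\vect B_v$ has $e_v$ rows, and we call the first $e_v$ bits of $\vect s_v$
the \emph{interface} of $v$. The entries of $\vect B_v$, $\vect u_i$ and $\vect c$
are independent uniform bits. They are drawn once, with enough columns for all
profiles, and each profile uses the initial columns that it needs. We write the
resulting map as $\vect x=\vect G_a\vect z\oplus\vect c$. Its image is a cell of
the \emph{Tree XOR hash function} with profile $a$.

The procedure $\Solve(C,a)$ computes the affine space
\[
  V(C,a)=\{\vect z:\ \vect G_a\vect z\oplus\vect c\in C\}
\]
from the leaves upwards. Each literal of $C$ is an equation on the state of a leaf.
A non-root node $v$ uses $d_v$ of its equations to express $\vect z_v$ in terms of
its interface. It composes the remaining equations with $\vect B_v$ and passes them
to its parent. The root solves its own system, and back-substitution gives a point
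and a basis of $V(C,a)$. The procedure \emph{fails} if the coefficient matrix at
some node has dependent rows or, at a non-root node $v$, dependent
$\vect z_v$-columns.

\begin{lemma}\label{lem:solve}
Fix the assignment to leaves, a relevant cube $C$, and a profile $a$ that $C$ fits.
Then all $d_v$ are nonnegative, each state $\vect s_v$ has $O(\sigma_v+\lambda)$
bits, and the cell has branch-width $O(\Delta)$. The procedure $\Solve(C,a)$ takes
time $\Ot(w\Delta)$ and fails with probability at most $\eta:=2n2^{-\lambda}$. If it
succeeds, then $\dim V(C,a)=k-|S(C)|$.
\end{lemma}

These functions need not be 2-universal. In place of universality we use the fact
that they sample every subset of a fitting cube accurately.

\begin{lemma}\label{lem:sample}
In the setting of Lemma~\ref{lem:solve}, fix $A\subseteq C$ and $\xi>0$. Let
$X_a(A)$ be the number of $\vect z$ with $\vect G_a\vect z\oplus\vect c\in A$. The
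probability that $\Solve(C,a)$ succeeds and
$\bigl|2^{n-k}X_a(A)-|A|\bigr|>\xi|C|$ is at most $\eta/\xi^2$.
\end{lemma}

\subsection{Stable Rounding}

Two relevant cubes with a large overlap use almost the same variables, so their
count vectors $(y_v)$ are close in $\ell_1$ distance. We want to round both to the
same profile. Randomly shifted grids would do this for one pair of cubes. A cube
may have many neighbours, however, and together they may disturb every coordinate.
Keeping $N$ coordinates away from the grid lines at once needs a spacing of order
$N$. The following lemma replaces $N$ by $N^{o(1)}$.

\begin{lemma}\label{lem:round}
There is a function $K(N)=N^{o(1)}$ with the following property. For all integers
$N,\rho\ge1$ there is a distribution over pairs consisting of a \emph{rounding}
$a:\mathbb Z^N\to\mathbb Z^N$ and a \emph{margin}
$\mu:\mathbb Z^N\to\mathbb Z_{\ge0}$ such that, for all $y,y'$:
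\begin{enumerate}
\item $\|a(y)-y\|_\infty\le K(N)\rho$;
\item $|\mu(y)-\mu(y')|\le\|y-y'\|_1$;
\item if $\|y-y'\|_1<\mu(y)$, then $a(y')=a(y)$;
\item $\Pr[\mu(y)\ge\rho]\ge1/2$.
\end{enumerate}
Properties 1--3 hold for every outcome. The pair is sampled and evaluated in time
$N^{1+o(1)}\mathrm{poly}(\log 2\rho)$.
\end{lemma}

The construction splits the coordinates into $b$ blocks and rounds each block
$O(\log b)$ times. Most likely every block has a copy with a large margin, but the
choice of that copy must itself be stable. We score each combination of copies by
the \emph{sum} of its margins plus random noise, and take the best. The sum changes
by at most one when $y$ moves by one step, whatever the value of $b$. As a result
the dimension grows by a factor $b$ while the margin shrinks by only $O(\log b)$.

\subsection{Differential Cell-Counting}\label{sec:diff}

Call two relevant cubes \emph{close} if $|S(C)\triangle S(C')|\le4\ell$. If they
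are not close, then $|S(C)\cup S(C')|\ge w+2\ell$, and so
\begin{equation}\label{eq:far}
  |C\cap C'|\le M^{-2}\,2^{n-w}.
\end{equation}
Let $y(C)$ list the counts $y_v(C)$ at the heavy nodes, padded with zeros to length
$w$. A variable contributes to at most $H\le\ell$ of these counts. Hence close cubes
satisfy $\|y(C)-y(C')\|_1\le4\ell^2$.

Set $\rho=8\ell^2+1$ and $\Delta=\max\{200\lambda,\ K(w)\rho+1\}$. Draw $\ell$
independent pairs from Lemma~\ref{lem:round} with $N=w$, one for each \emph{round}
$j\in[\ell]$. Applying pair $j$ to $y(C)$ and discarding the padding gives a profile
$a_j(C)$ and a margin $\mu_j(C)$. The cube is \emph{active} in round $j$ if
$\mu_j(C)>4\ell^2$. Its \emph{home} is the first round with $\mu_j(C)\ge\rho$.
Properties 2 and 3 give two rules for close cubes $C,C'$:
\begin{enumerate}
\item[(R1)] If $C$ is active in round $j$, then $a_j(C')=a_j(C)$.
\item[(R2)] If $j$ is the home of $C$, then $C'$ is active in round $j$.
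\end{enumerate}

We count each solution in the earliest home of a cube that contains it. This is the
first-cube rule of~\cite{KLM}, applied to rounds. Let $\mathcal P_j$ consist of the
relevant cubes that are active in round $j$ and have home at most $j$. Let
$\mathcal Q_j\subseteq\mathcal P_j$ consist of those with home less than $j$. Define
\[
  V_j(C)=\{a_j(C)\}\times V(C,a_j(C)),\qquad
  P_j=\bigcup_{C\in\mathcal P_j}V_j(C),\qquad
  Q_j=\bigcup_{C\in\mathcal Q_j}V_j(C).
\]
The difference $|P_j|-|Q_j|$ measures the solutions that are new in round $j$. Both
terms are sizes of unions to which every cube contributes on its own.

\subsection{The Full Algorithm}

The sets $V_j(C)$ have up to $2^{2\lambda}$ elements, each of $\Ot(w)$ bits. One
ordinary hash function makes them fewer and shorter. Encode a pair $(a,\vect z)$ as
a fixed-length encoding of $a$ followed by $\vect z$. Let $f$ be a random Toeplitz
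map with uniform offset from these strings to $6\lambda$ bits. Let $T$ be the least
power of two that is at least $(4000\ell/\eps)^2$, and let $p=2\lambda-\log T>0$.
A pair is \emph{kept} if its image under $f$ begins with $p$ zeros.

$\HashCube$ (Algorithm~\ref{alg:hash}) sends the images of the kept pairs to
distinct-elements sketches $\mathsf P[w,j]$ and $\mathsf Q[w,j]$. These come from
Fact~\ref{fact:f0} with $\eps'=\eps/(100\ell)$ and $\delta'=1/(100\ell)$. The kept
pairs of a cube form an affine space, so its size is known before it is listed.

\begin{algorithm}[ht]
\caption{$\HashCube(C,w)$}\label{alg:hash}
\begin{algorithmic}[1]
\State compute $a_j(C)$ and $\mu_j(C)$ for all $j\in[\ell]$
\If{$C$ has no home} \Return \EndIf
\For{each round $j\ge\home(C)$ in which $C$ is active}
  \If{$C$ fits $a_j(C)$ and $\Solve(C,a_j(C))$ succeeds}
    \State $U\gets$ the affine space of kept pairs in $V_j(C)$
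    \If{$|U|\le T$}
      \State insert the elements of $f(U)$ into $\mathsf P[w,j]$
      \If{$j>\home(C)$} insert them into $\mathsf Q[w,j]$ as well \EndIf
    \EndIf
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\Core(\phi,\eps)$}\label{alg:core}
\begin{algorithmic}[1]
\For{each cube $C$ of $\phi$}
  \For{each base width $w\ge1$ for which $C$ is relevant}
    \State $\HashCube(C,w)$
  \EndFor
\EndFor
\State $w\gets$ the least width of a cube of $\phi$
\State \Return $\dfrac{2^{n-w}}{T}\displaystyle\sum_{j=1}^{\ell}
  \bigl(\mathsf{Estimate}(\mathsf P[w,j])-\mathsf{Estimate}(\mathsf Q[w,j])\bigr)$
\end{algorithmic}
\end{algorithm}

A cube does not know the least width in the formula. In $\Core$
(Algorithm~\ref{alg:core}) it therefore contributes to each of the at most $\ell+1$
base widths for which it is relevant. A similar device appears
in~\cite[Lemma~4.1]{BBCW}. Only one base width affects the answer, and it is
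determined by $\phi$, so all base widths may read the same seed. The counter
$\Count(\phi,\eps,\delta)$ returns the median of $O(\log(2/\delta))$ independent
runs of $\Core$, or $0$ if there are no cubes.

\section{Analysis}\label{sec:analysis}

In the next two lemmas, $w$ is the least width in $\phi$. The first lemma concerns
the sets $P_j$ and $Q_j$, before $f$ is applied.

\begin{lemma}\label{lem:diff}
With probability at least $0.99$, all of the following hold.
\begin{enumerate}
\item Every relevant cube $C$ has a home. In every round $j$ it fits $a_j(C)$, and
$\Solve(C,a_j(C))$ succeeds.
\item $2^{n-k}\sum_j(|P_j|-|Q_j|)$ is within $0.01\eps|R_\phi|$ of $|R_\phi|$.
\item $2^{n-k}|P_j|\le2|R_\phi|$ for every $j$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:core}
With probability at least $0.9$, the output of $\Core$ is within
$\eps|R_\phi|/2$ of $|R_\phi|$.
\end{lemma}

Since $1-\eps/2\ge1/(1+\eps)$, the Chernoff bound for the median gives correctness.

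\begin{theorem}\label{thm:correct}
Let $0<\eps,\delta<1$, and let $\phi$ have at most $m$ cubes and be independent of
the seed. With probability at least $1-\delta$, the output of
$\Count(\phi,\eps,\delta)$ lies in $[\,|R_\phi|/(1+\eps),\ (1+\eps)|R_\phi|\,]$.
\end{theorem}

\begin{theorem}\label{thm:time}
$\Count$ uses a seed of $\Ot(n^{1+o(1)}\log(2/\delta))$ bits and spends worst-case
time
\[
  \Ot\bigl((w^{1+o(1)}+\eps^{-2})\log(2/\delta)\bigr)
\]
on a cube of width $w$. It can be implemented in either of the following ways.
\begin{enumerate}
\item[(a)] As a cube-by-cube counter with summaries of
$\Ot(\eps^{-2}\log(2/\delta))$ bits, which are merged within the same time bound.
\item[(b)] As a streaming algorithm for at most $m$ insertions and deletions of
cubes, using $\Ot(n\eps^{-2}\log(2/\delta))$ bits besides the seed. The stream must
be independent of the random bits and may delete only cubes that are present.
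\end{enumerate}
\end{theorem}

Finally, Tree XOR functions show that Theorem~\ref{thm:lower} is nearly tight.

\begin{theorem}\label{thm:match}
There is a constant $c$ such that the following holds for $n\ge2$, $w\in[n]$ and
$g\ge c\log n$. Some set $\mathcal H$ of XOR hash functions of branch-width at most
$g$ together $t$-serves half of the cubes of width $w$, where $t\le c\log n$ and
$\log|\mathcal H|=O(w\log^2n/g^2)$.
\end{theorem}

\section{Conclusion}\label{sec:conc}

Hashing-based DNF-counting can be made almost linear in the length of each cube
while the cubes remain independent of one another. For elimination along a tree,
the price is that the hash function depends on the cube, and
Theorems~\ref{thm:lower} and~\ref{thm:match} nearly determine how strongly it must
do so.

Several questions remain. The factor $w^{o(1)}$ in our bound is
$w^{O(\log\log\log w/\log\log w)}$, and we make no claim of practical efficiency. A
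version of Lemma~\ref{lem:round} with polylogarithmic overheads would remove it. We
have not shown that time $\eps^{-2}$ per cube is necessary. Our lower bounds concern
branch-width, so they do not exclude a single hash function that is solved quickly
by a different method. Finally, our construction treats only uniform weights.

\section*{Appendix}

\begin{proof}[Proof of Proposition~\ref{prop:univ}]
Let $Z_0$ be the kernel of the linear part of $h$. At most $2^{0.971n}$ vectors have
weight at most $0.4n$, and each nonzero one lies in $Z_0$ with probability at most
$2^{-0.98n}$. So, except with probability $2^{-0.009n}$, every nonzero vector of
$Z_0$ has weight above $0.4n$. Assume this.

Every decomposition has a node whose set $Y$ satisfies $n/3\le|Y|\le2n/3$. In a
three-dimensional space supported on at most $2n/3$ coordinates, the seven nonzero
vectors have average weight at most $\frac47\cdot\frac{2n}3<0.4n$. Hence the vectors
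of $Z_0$ supported on $\bar Y$ form a space of dimension at most $2$, which gives
$\rk(Y)\ge\dim Z-2$. Likewise $\rk(\bar Y)\ge\dim Z-2$. Therefore
$\kappa(Y)\ge\dim Z-4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix a decomposition of width at most $g$, and write $Y_v$ for the set of leaves
below $v$. Suppose that a cell $Z$ serves a cube $C$ of width $w$, and let
$S=S(C)$. A nonempty intersection $Z\cap C$ has $2^{\dim Z-\rk(S)}$ elements. So
$\rk(S)=w$ and $\dim Z\le w+t$. Every subset of $S$ then has full rank, which gives
$|S\cap Y|\le\rk(Y)$ for all $Y$. Applying this to $Y_v$ and its complement, we get
\begin{equation}\label{eq:window}
  \rk(Y_v)\ \ge\ |S\cap Y_v|\ \ge\ w-\rk(\bar Y_v)\ \ge\ \rk(Y_v)-(g+t).
\end{equation}
The ranks are the same for all cells of the function.

Let $\theta=w/n\le1/2$ and
$\Lambda=\lceil72(g+t)^2/\theta\rceil\le73(g+t)^2/\theta$. While at least $\Lambda$
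leaves remain, choose a lowest node with at least $\Lambda$ remaining leaves below
it, and remove these leaves as one \emph{part}. Each part has between $\Lambda$ and
$2\Lambda$ leaves, so the number $q$ of parts exceeds $n/(2\Lambda)-1/2$.

The part of a chosen node $v$ is $Y_v$ minus the sets $Y_u$ of the maximal chosen
nodes $u$ strictly below $v$. Each $u$ is subtracted for at most one $v$. Hence at
least $q/2$ parts have the form $Y_v$, or $Y_v\setminus Y_u$ with $u$ below $v$. For
each such part $Y$, inequality~\eqref{eq:window} confines $|S\cap Y|$ to a fixed set
of at most $2(g+t)+1\le3(g+t)$ integers.

Now let $S$ contain each variable independently with probability $\theta$. The
numbers $|S\cap Y|$ for different parts are independent binomial variables, with
variance at least $\Lambda\theta/2\ge36(g+t)^2$. A binomial variable takes any one
value with probability at most the reciprocal of its standard deviation. So each of
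the constraints holds with probability at most $1/2$, and all hold with probability
at most
\[
  2^{-q/2}\le2^{1/4}\cdot2^{-w/(292(g+t)^2)} .
\]
By Chebyshev's inequality, with probability at least $3/4$ the size $|S|$ is one of
the at most $5\sqrt w$ integers within $2\sqrt w$ of $w$. Its most likely value is
$w$, so $\Pr[|S|=w]\ge1/(7\sqrt w)$. Conditioned on $|S|=w$, the set $S$ is
distributed as the variable set of a uniform cube of width $w$. Since
$7\cdot2^{1/4}<9$, the first claim follows. The second follows by a union bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:solve}]
Write $y_v=y_v(C)$ and $S=S(C)$. For later use, we assume only the weaker conditions
\begin{equation}\label{eq:weak}
  w\le|S|\le w+\ell+1,\qquad |y_v-a_v|\le\sigma_v\quad(v\ne\text{root}).
\end{equation}

\emph{Dimensions.} Let $t_v=y_v-D_v$. For non-root $v$ we have
$\sigma_v\ge128\lambda$ and $7\sigma_v\le t_v\le9\sigma_v+1$. In particular,
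\begin{equation}\label{eq:slack}
  \lambda\le t_v\le e_v-\lambda\quad(v\ne\text{root}),\qquad
  -2\lambda\le t_{\text{root}}\le-\lambda .
\end{equation}
Suppose that $v$ has children $v',v''$. Then $d_v=t_{v'}+t_{v''}-t_v$, and
$\sigma_v/\sqrt2\le\sigma_{v'}=\sigma_{v''}\le\sigma_v$. So
$d_v=O(\sigma_v+\lambda)$. At the root, $d_v\ge0$ by~\eqref{eq:slack}. At any other
such node, $d_v\ge(14-9\sqrt2)\sigma_{v'}-1\ge0$.

A non-root leaf has $1024\lambda\le w_v<2048\lambda$. It is light, since
$4\sqrt{2048}<200$, and it satisfies $8\sigma_v\le w_v$. Hence
$0\le d_v\le w_v=O(\lambda)$. If $H=0$, then $d_{\text{root}}=k=O(\lambda)$. In all
cases the state has $e_v+d_v=O(\sigma_v+\lambda)$ bits.

\emph{Failure.} Suppose that no node strictly below $v$ has failed. We claim that
the coefficient matrix at $v$ is uniformly random, with $d_v+t_v$ rows and
$d_v+e_v$ columns. At a leaf, its rows are $y_v=d_v+t_v$ of the vectors
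$\vect u_i$. At an internal node, each child $v'$ is left, by induction, with
$t_{v'}$ independent equations on its interface. These do not depend on
$\vect B_{v'}$. A matrix with independent rows times a uniform matrix is uniform,
the two children use independent matrices, and $t_{v'}+t_{v''}=d_v+t_v$. This proves
the claim.

By~\eqref{eq:slack}, the rows at $v$ are dependent with probability at most
$2^{-\lambda}$. For non-root $v$, the same bound holds for the $d_v$ columns of
$\vect z_v$. There are at most $n$ nodes, so the failure probability is at most
$\eta$. On success, the root system has a solution space of dimension
$-t_{\text{root}}=k-|S|$, and each of its solutions extends uniquely to $\vect z$.

\emph{Time.} We have $\sum_v\sigma_v^2\le16\lambda\sum_vw_v=16\lambda w(H+1)$.
Elimination and matrix products cost $O(\sum_v(\sigma_v+\lambda)^3)=\Ot(w\Delta)$.
Back-substitution for one point and at most $2\lambda$ basis vectors costs $\Ot(w)$.

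\emph{Branch-width.} Hang the variables of each leaf below it in any binary tree,
and prune the branches without variables. Regard the rows $\vect g_i$ of
$\vect G_a$ as linear forms in $\vect z$. Then $\kappa(Y)$ is the dimension of the
intersection of the spans of $\{\vect g_i:i\in Y\}$ and $\{\vect g_i:i\notin Y\}$.
If $Y$ lies within one leaf, the first span has dimension $O(\lambda)$. Otherwise
let $Y$ be the set of variables below a node $v$. A form in the first span is a
combination of interface bits of $v$ plus a form in the blocks of the subtree of
$v$. Neither the interface bits nor the forms in the second span involve those
blocks. So the intersection lies in the span of the interface bits, and
$\kappa(Y)\le e_v=O(\Delta)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Let $S=S(C)$, and let $W$ be the span of the rows $\vect g_i$ with $i\in S$. For
$\alpha\subseteq\bar S$ put $\vect g_\alpha=\bigoplus_{i\in\alpha}\vect g_i$ and
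$c_\alpha=\bigoplus_{i\in\alpha}c_i$. We first show that
\begin{equation}\label{eq:span}
  \Pr[\vect g_\alpha\in W]\le\eta\qquad\text{for every }\alpha\ne\emptyset .
\end{equation}
Pick $i\in\alpha$ and condition on everything except $\vect u_i$. Then $\vect g_i$
is a linear image of a uniform vector. So it lies in any given coset of $W$ with
probability at most that of lying in $W$. Hence
$\Pr[\vect g_\alpha\in W]\le\Pr[\vect g_i\in W]$. The cube $C\wedge x_i$
satisfies~\eqref{eq:weak}. By the previous proof, its rows are independent except
with probability $\eta$. This proves~\eqref{eq:span}.

Let $F:\{0,1\}^{\bar S}\to\{0,1\}$ be the indicator of $A$ as a function of the free
variables of $C$. Its Fourier coefficients satisfy $\hat F(\emptyset)=|A|/|C|$ and
$\sum_\alpha\hat F(\alpha)^2\le1$. Fix matrices for which $\Solve$ succeeds, and fix
$c_i$ for $i\in S$. This determines $V=V(C,a)$, and
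\[
  \frac{X_a(A)}{|V|}=\sum_{\alpha\subseteq\bar S}\hat F(\alpha)\,(-1)^{c_\alpha}\,
  \E_{\vect z\in V}\bigl[(-1)^{\vect g_\alpha\cdot\vect z}\bigr].
\]
The inner expectation is $\pm1$ if $\vect g_\alpha\in W$, and $0$ otherwise. The
signs $(-1)^{c_\alpha}$ are orthonormal as functions of the remaining bits of
$\vect c$. Averaging over these bits gives
\[
  \E\Bigl[\Bigl(\frac{X_a(A)}{|V|}-\frac{|A|}{|C|}\Bigr)^2\Bigr]
  =\sum_{\alpha\ne\emptyset,\ \vect g_\alpha\in W}\hat F(\alpha)^2 .
\]
By~\eqref{eq:span}, the right-hand side has expectation at most $\eta$ over the
matrices. Since $2^{n-k}|V|=|C|$, Markov's inequality gives the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
At the cost of a factor $2$ in $K$, assume that $\rho$ is a power of two. Let
\[
  b=\max\{2,\lceil\sqrt{\log N}\,\rceil\},\qquad r=\lceil\log(8b)\rceil,\qquad
  \tau^*=\lceil\log_bN\rceil .
\]
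Let $\beta$ be the least power of two that is at least $2\ln(8br)$. For
$0\le\tau\le\tau^*$ put $L_\tau=\rho\,(32\beta)^{\tau^*-\tau}$. By induction on
$\tau$ we construct a pair $(a,\mu)$ in dimension $b^\tau$ that has Properties 2
and 3 and satisfies
\[
  \|a(y)-y\|_\infty<4L_0,\qquad 0\le\mu(y)\le L_\tau,\qquad
  \Pr[\mu(y)=L_\tau]\ge1/2 .
\]
Padding with zeros then gives the lemma with $K(N)=8(32\beta)^{\tau^*}$.

\emph{Level $0$.} Choose a uniform residue modulo $4L_0$, and call the integers in
that class breakpoints. Let $a(y)$ be the largest breakpoint that is at most $y$.
Let $\mu(y)$ be the distance from $y$ to the nearest breakpoint, capped at $L_0$.
Of the $4L_0$ residues, $2L_0+1$ give $\mu(y)=L_0$. The other requirements are
immediate.

\emph{Level $\tau\ge1$.} Write $L=L_{\tau-1}=32\beta L_\tau$, and split $y$ into
equal blocks $y_1,\dots,y_b$. Draw independent pairs $(a_{ij},\mu_{ij})$ of level
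$\tau-1$, for $i\in[b]$ and $j\in[r]$. For every $J\in[r]^b$ draw an independent
Gumbel variable $\Gamma_J$. This means that $e^{-\Gamma_J}$ is exponential with rate
$1$. Define
\begin{align*}
  \score_J(y)&=\sum_{i=1}^b\mu_{iJ_i}(y_i)+L_\tau\lfloor32\Gamma_J\rfloor,\\
  \mu_J(y)&=\min\Bigl\{L_\tau,\ \ \min_i\mu_{iJ_i}(y_i),\ \
  \Bigl\lfloor\tfrac12\bigl(\score_J(y)-\max_{J'\ne J}\score_{J'}(y)\bigr)
  \Bigr\rfloor\Bigr\}.
\end{align*}
Let $J^*$ be the first tuple of maximum score at $y$. Output
\[
  a(y)=\bigl(a_{iJ^*_i}(y_i)\bigr)_{i\in[b]},\qquad \mu(y)=\max_J\mu_J(y).
\]
We have $\mu_{J^*}(y)\ge0$ and $\mu_J(y)\le0$ for $J\ne J^*$. So
$\mu(y)=\mu_{J^*}(y)\in[0,L_\tau]$. The bound on $\|a(y)-y\|_\infty$ is inherited
from the blocks.

\emph{Properties 2 and 3.} Since $\sum_i\|y_i-y'_i\|_1=\|y-y'\|_1$, every score is
$1$-Lipschitz. So is half the difference between a score and a maximum of scores.
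Taking the floor preserves this, because distances are integers. Hence every
$\mu_J$ is $1$-Lipschitz, and so is $\mu$. Now let $\|y-y'\|_1<\mu(y)$. Then
$\mu_{J^*}(y')>0$, so $J^*$ is the unique winner at $y'$. Moreover
$\|y_i-y_i'\|_1<\mu_{iJ_i^*}(y_i)$ for every $i$. By induction, $a(y')=a(y)$.

\emph{The margin.} Fix $y$. Except with probability $b2^{-r}\le1/8$, every block $i$
has a copy $j$ with $\mu_{ij}(y_i)=L$. Condition on margins for which this holds.
Consider the \emph{ideal} scores, obtained by omitting the floor around
$32\Gamma_J$. If $\zeta_J$ is the ideal score of $J$, then the variables
$E_J=\exp(-\beta\zeta_J/L)$ are independent exponentials with rates
\[
  \pi_J=\prod_{i=1}^b\exp\bigl(\beta\mu_{iJ_i}(y_i)/L\bigr).
\]
The ideal winner $I$ minimizes $E_J$, so $\Pr[I=J]$ is proportional to $\pi_J$. This
is a product distribution. For each $i$ it gives
$\Pr[\mu_{iI_i}(y_i)<L/2]\le re^{-\beta/2}\le1/(8b)$. Thus all the margins of $I$
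are at least $L/2\ge L_\tau$, except with probability $1/8$.

Next, for every $J$,
\[
  \Pr\Bigl[e^{1/8}E_J\le\min_{J'\ne J}E_{J'}\Bigr]
  =\frac{\pi_J}{\pi_J+e^{1/8}\sum_{J'\ne J}\pi_{J'}}
  \ \ge\ e^{-1/8}\,\frac{\pi_J}{\sum_{J'}\pi_{J'}} .
\]
These events are disjoint. Summing over $J$ shows that, except with probability
$1/8$, the ideal winner leads by at least $L/(8\beta)=4L_\tau$. The floors lower each
score by less than $L_\tau$. In that case $J^*=I$, and its lead is at least
$3L_\tau$. Altogether $\mu(y)=L_\tau$ with probability at least $5/8$.

\emph{Precision and time.} Each integer $\lfloor32\Gamma_J\rfloor$ can be sampled
from $O(b\log r)$ random bits to within total variation distance $r^{-b}/8$. This
lowers the probability by at most $1/8$, leaving $1/2$. The other properties hold
for all values of the noise.

The recursion has $(br)^{\tau^*-\tau}$ instances of level $\tau$. Each performs
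$r^b\,\mathrm{poly}(b)+O(b^\tau)$ operations on numbers of $O(\log(2N\rho))$ bits. We
have $b^{\tau^*}\le bN$ and $r,\beta=O(\log b)$. So $r^{\tau^*}$,
$(32\beta)^{\tau^*}$ and $r^b$ are all $N^{O(\log\log\log N/\log\log N)}$. This
gives the bounds on $K$ and on the time.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:diff}]
Recall that $2^{-\lambda}=M^{-8}$, $\ell\le M$, $mn/M\le\eps/1000$, and
$|C|\le2^{n-w}\le|R_\phi|$ for every cube $C$ of $\phi$.

\emph{Homes and fit.} A relevant cube $C$ has no home with probability at most
$2^{-\ell}=1/M$. At heavy nodes it fits all its profiles, by Property 1 and the
choice of $\Delta$. At a light node, $y_v(C)$ is binomial with mean in
$[w_v,w_v+\ell]$, where $w_v\ge1024\lambda$. By the Chernoff bound it differs from
its mean by more than $3\sqrt{\lambda w_v}$ with probability at most
$2e^{-3\lambda/2}\le2^{-\lambda}$. Otherwise $|y_v(C)-w_v|\le\sigma_v-1$, because
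$\ell+1\le\sqrt{\lambda w_v}$. So all relevant cubes have homes and fit, except with
probability $m/M+mnM^{-8}\le0.002$. Fix an assignment to leaves and roundings for
which this holds. The matrices and $\vect c$ remain uniformly random.

\emph{Splitting the unions.} Order the relevant cubes by home, breaking ties in any
fixed way. For $C\in\mathcal P_j$, let $A_{C,j}$ be $C$ minus all earlier cubes
$C'\in\mathcal P_j$ with $a_j(C')=a_j(C)$. Write
$X_{C,j}=X_{a_j(C)}(A_{C,j})$. This is the number of pairs in $V_j(C)$ that no
earlier cube of $\mathcal P_j$ contributes. Since $\mathcal Q_j$ is an initial
segment of $\mathcal P_j$,
\begin{equation}\label{eq:split}
  |P_j|=\sum_{C\in\mathcal P_j}X_{C,j},\qquad
  \sum_j(|P_j|-|Q_j|)=\sum_{C\text{ relevant}}X_{C,\home(C)} .
\end{equation}
The sets $A_{C,j}$ do not depend on the matrices or on $\vect c$. Apply
Lemma~\ref{lem:solve}, and Lemma~\ref{lem:sample} with $\xi=M^{-2}$. Except with
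probability $m\ell\,\eta(1+M^4)\le0.001$, all calls to $\Solve$ succeed and
\begin{equation}\label{eq:acc}
  \bigl|2^{n-k}X_{C,j}-|A_{C,j}|\bigr|\le M^{-2}|R_\phi|
  \qquad\text{for all $j$ and $C\in\mathcal P_j$.}
\end{equation}
This gives item 1. We deduce the other two items from~\eqref{eq:acc}.

\emph{Item 2.} Let $R'$ be the union of the relevant cubes. All other cubes have
width above $w+\ell$, so $|R_\phi\setminus R'|\le(m/M)|R_\phi|$. The sets
$A_{C,\home(C)}$ have union $R'$, since a solution belongs to the set of the first
cube that contains it.

Suppose that $C'$ precedes $C$ and is close to it, and let $j=\home(C)$. By (R2) we
have $C'\in\mathcal P_j$, and by (R1) we have $a_j(C')=a_j(C)$. Hence $A_{C,j}$ is
disjoint from $C'$. So two of these sets can meet only if their cubes are not close.
By~\eqref{eq:far},
\[
  |R'|\ \le\ \sum_C|A_{C,\home(C)}|\ \le\ |R'|+m^2M^{-2}|R_\phi| .
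\]
With~\eqref{eq:split} and~\eqref{eq:acc}, the total error is at most
$(m/M+m^2/M^2+m/M^2)|R_\phi|\le0.01\eps|R_\phi|$.

\emph{Item 3.} Fix $j$. Two of the sets $A_{C,j}$ can meet only if their cubes have
different profiles. Both cubes are active, so by (R1) they are not close. As above,
$\sum_{C\in\mathcal P_j}|A_{C,j}|\le(1+m^2M^{-2})|R_\phi|$. Now~\eqref{eq:split}
and~\eqref{eq:acc} give $2^{n-k}|P_j|\le2|R_\phi|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:core}]
Fix an outcome for which Lemma~\ref{lem:diff} holds. The function $f$ and the
sketches use independent random bits. Put
\[
  \nu=2^{k-n-p}|R_\phi|=T\,|R_\phi|/2^{n-w}\ \ge\ T .
\]
We must show that the sum in Algorithm~\ref{alg:core} is within $\eps\nu/2$ of
$\nu$. By Lemma~\ref{lem:diff}, $2^{-p}\sum_j(|P_j|-|Q_j|)$ is within $0.01\eps\nu$
of $\nu$.

Let $P$ be one of the $2\ell$ sets $P_j,Q_j$, and let $Y_P$ be its number of kept
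pairs. Its mean is $2^{-p}|P|\le2\nu$. By pairwise independence its variance is at
most its mean, so $\E\bigl|Y_P-2^{-p}|P|\bigr|\le\sqrt{2\nu}$.

Some kept pairs are \emph{lost}, because every cube that would insert them fails the
test $|U|\le T$. Fix a pair in $P$ and one cube $C$ that contributes it. Let $V_0$
be the direction space of $V_j(C)$, and let $\gamma=2^{-p}|V_0|$. We have
$\gamma\le T$, since $\dim V_0\le2\lambda$. Let $Z$ be the number of vectors in
$V_0$ annihilated by the first $p$ rows of the matrix of $f$. If the pair is kept,
then $|U|=Z$. Because the offset is uniform, the event that it is kept is
independent of $Z$. Now $Z$ is a power of two, $Z\ge\gamma$ always, and
$\E Z\le1+\gamma$. Hence
\[
  \Pr[Z>T]=\Pr[Z\ge2T]\le\Pr[Z-\gamma\ge T]\le1/T .
\]
So the expected number of lost pairs of $P$ is at most $2\nu/T$.

Let $Y'_P$ count the pairs of $P$ that are kept and not lost. Summing over the
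$2\ell$ sets,
\[
  \E\sum_P\bigl|Y'_P-2^{-p}|P|\bigr|\le2\ell\bigl(\sqrt{2\nu}+2\nu/T\bigr)
  \le\frac{4\ell\nu}{\sqrt T}\le\frac{\eps\nu}{1000}.
\]
Except with probability $0.02$, this sum is at most $0.05\eps\nu$. In that case
every $Y'_P$ is at most $3\nu$.

Since $|P_j|\le m2^{2\lambda}$, the map $f$ is injective on each $P_j$, except with
probability $\ell m^22^{-2\lambda}\le0.001$. Then the sketch for $P$ receives exactly
$Y'_P$ distinct items. Except with probability $2\ell\delta'=0.02$, the errors of all
sketches add up to at most $2\ell\cdot3\nu\eps'=0.06\eps\nu$. The total error is at
most $0.12\eps\nu$. The total failure probability, including that of
Lemma~\ref{lem:diff}, is below $0.1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
We consider one run of $\Core$. The repetitions multiply all bounds by
$O(\log(2/\delta))$.

A cube takes part in at most $\ell+1$ base widths, none larger than its own width,
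and in $\ell$ rounds for each. Fix a base width $w$ and a round. Computing the
counts and checking the fit takes time $\Ot(w)$. Rounding takes
$\Ot(w^{1+o(1)})$. So does $\Solve$, because $\Delta=w^{o(1)}\cdot O(\ell^2)$. We
apply $f$ to one point of $V_j(C)$, and its linear part to at most $2\lambda$ basis
vectors, in time $\Ot(w)$. From then on all vectors have $O(\lambda)$ bits. Finding
$U$ means solving $p$ equations in at most $2\lambda$ unknowns. Listing $f(U)$ by a
Gray code and updating the sketches takes time $\Ot(T)=\Ot(\eps^{-2})$.

For one base width the seed holds $O(\lambda)$ bits for each variable, $\Ot(w)$ bits
for the matrices $\vect B_v$ and for $f$, and $\Ot(w^{1+o(1)})$ bits for the
roundings. The same string serves all base widths.

For (a), use Fact~\ref{fact:f0}(a), whose pairwise independent hash functions add
$\Ot(1)$ bits to the seed. The summary of a set of cubes with least width $w_0$
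consists of $w_0$ and the sketches for the base widths in $[w_0-\ell,w_0]$. The
sketches for smaller base widths are empty. Those for larger base widths are never
needed, because merging can only decrease $w_0$. Two summaries are merged by taking
the smaller $w_0$ and merging the corresponding sketches. There are $O(\ell^2)$
sketches of $\Ot(\eps^{-2})$ bits each.

For (b), use Fact~\ref{fact:f0}(b) and keep the sketches for all $n$ base widths,
together with the number of cubes of each width. Given the seed, the items inserted
for a cube depend only on that cube. To delete the cube we recompute these items and
delete them. The items of nonzero multiplicity are then exactly those of the current
formula, so Theorem~\ref{thm:correct} applies to it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:match}]
Use Section~\ref{sec:tree} with $m=1$ and $\eps=1/2$, so that $\lambda=O(\log n)$.
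Take $\Delta=g/c'$, where $c'$ is the constant in the branch-width bound of
Lemma~\ref{lem:solve}. For large enough $c$ we have $\Delta\ge200\lambda$ and
$2\lambda\le c\log n$.

Give a cube $C$ of width $w$ the profile with $a_v=y_v(C)$ at the heavy nodes. By
the Chernoff estimate in the proof of Lemma~\ref{lem:diff} and by
Lemma~\ref{lem:solve}, the cube fits and $\Solve$ succeeds with probability at least
$1-3n2^{-\lambda}\ge1/2$. The rows $\vect g_i$ with $i\in S(C)$ are then
independent. So the cell $Z$ meets $C$ in $2^{\dim Z-w}\le2^{2\lambda}$ points, and
it $2\lambda$-serves $C$. Fix random choices for which this happens for half of the
cubes, and let $\mathcal H$ consist of the functions that these cubes use.

A heavy node has $2^{\mathrm{depth}(v)}<16\lambda w/\Delta^2$. There are therefore
at most $32\lambda w/\Delta^2$ heavy nodes, and each carries one of $w+1$ values.
Hence $\log|\mathcal H|\le32\lambda w\log(w+1)/\Delta^2=O(w\log^2n/g^2)$.
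\end{proof}

\end{document}
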